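\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\Lh}{\widehat{\mathcal L}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\fat}{\operatorname{fat}}

\title{Dimension-Free Generalization of Expectile Graph Networks:\\
Matching Bounds and a Sharp Threshold}
\author{Claude}
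\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ExpectileGCN is a graph neural network that summarizes each neighborhood by a
smoothed expectile with a learnable level. Its existing generalization bound,
due to Zhu and Lan, assumes a uniform contraction and bounded degrees, and grows
with the number of parameters. We remove both assumptions and the parameter
count, and we identify the exact range of levels for which this is possible.
Let the levels lie in $[\eps,1-\eps]$, and let
$\eps_*=(1-1/\beta)/2\approx0.0832$, where $\beta\tanh\beta=1$. For
$\eps\ge\eps_*$, the worst-case transductive generalization gap is
$B\sqrt{K/t}$ up to logarithmic factors, uniformly over graphs, feature
dimensions and smoothing sharpness. Here $B$ bounds the logits, $t$ is the
smaller of the training and test sizes, and $K\le t$ is the number of classes.
For fixed model constants the rate is exactly $t^{-1/2}$. The unsmoothed network
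has these rates for every $\eps>0$. For $\eps<\eps_*$ and any sufficiently large
finite sharpness, the worst-case gap does not tend to zero, even on graphs of
bounded degree.
\end{abstract}

\noindent\textbf{Keywords:} Graph Neural Networks; Expectile Aggregation;
Implicit Layers; Transductive Rademacher Complexity; Lower Bounds

\section{Introduction}

A graph neural network (GNN) builds the representation of a node from a summary
of the messages in its neighborhood. The usual summary is a weighted mean
\citep{kipf}. \citet{zhulan} proposed ExpectileGCN, which uses an expectile
\citep{newey} and learns its level together with the weights. They showed that
expectiles can separate classes that the mean confuses. Each layer of the
resulting network solves a nonlinear equation, so it is natural to ask how much
this flexibility costs in generalization.

Theorems~1 and~2 of \citet{zhulan} give a first answer. Consider a two-layer
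network with input dimension $q$, width $q_1$ and $K$ classes, whose norm
constraints bound each logit by $B$. With $m$ training nodes, $u$ test nodes and
$t=\min\{m,u\}$, the complexity term in both theorems is at least
\begin{equation}\label{eq:old}
8B\sqrt{\frac Kt}\cdot\sqrt{\frac{p\,(m+u)}{t}},\qquad p=q_1(q+K)+2 .
\end{equation}
The theorems assume bounded degrees. They also assume that the fixed-point map
of each sigmoid-smoothed layer is a contraction, uniformly over the parameters.

This answer has three limitations. The term \eqref{eq:old} is uninformative when
there are more parameters than labels. It is also uninformative when
$m\le\sqrt u$, as in semi-supervised problems with few labels. Finally,
contraction is hard to guarantee. For levels in $[0.1,0.9]$ and unit sharpness,
the sufficient condition of \citet{zhulan} forces $B<0.046$, and it becomes
stricter as the smoothed layer approaches the exact expectile.

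To overcome these limitations, we work with the estimating equation of the
layer. Its score function is increasing precisely when the level lies in
$[\eps_*,1-\eps_*]$, where
\begin{equation}\label{eq:star}
\eps_*=\frac12-\frac1{2\beta}=0.0832\ldots,\qquad
\beta\tanh\beta=1,\quad\beta=1.1996\ldots
\end{equation}
We show that this constant governs generalization. Inside the interval,
endpoints included, the last factor in \eqref{eq:old} can be replaced by a power
of $\ln t$ with no contraction or degree assumption. The factor $B\sqrt{K/t}$ is
necessary. On any larger symmetric interval of levels, the layer has jumps that
high-dimensional weights can exploit, and dimension-free uniform convergence
fails.

\subsection{Related works}

Transductive Rademacher complexity was introduced by \citet{elyaniv} and applied
to GNNs by \citet{oono}, \citet{esser} and \citet{tang}. These analyses express
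propagation through graph matrices and their norms. \citet{wang} treat fixed and
attention-based aggregation in terms of the number of effective edges. None of
these results covers an aggregate defined by a nonlinear equation. To our
knowledge, the bounds of \citet{zhulan} are the only previous ones for
ExpectileGCN.

A second line of work concerns implicit networks. \citet{fung} bound the
Rademacher complexity of contractive implicit networks by a covering argument,
and \citet{zhulan} use an argument of the same kind. \citet{winston} use
monotonicity in place of contraction to make equilibrium layers well posed. We
also rely on monotonicity, and we show that for expectile layers it marks the
exact boundary of dimension-free generalization.

Our upper bounds build on two established techniques. The first is Gaussian
comparison for Lipschitz compositions \citep{bartlett}, a relative of the vector
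contraction inequality of \citet{maurer}. The second passes from Rademacher
complexity to fat-shattering dimension, then to sup-norm covers, and back
\citep{srebro}. \citet{foster} used it to obtain $\sqrt K$ dependence for
$K$-dimensional outputs. For aggregators that are Lipschitz in the sup norm,
\citet{sabato} proved bounds polylogarithmic in the number of aggregated
instances, together with logarithmic lower bounds. We remove the dependence on
that number for expectiles by using their insensitivity to a small fraction of
bounded messages. One of our lower bounds adapts the subset encoding of
\citet{sabato}.

\subsection{Contributions}

We first improve the upper bounds. Theorem~\ref{thm:uniform} gives the rate
$B\sqrt{K/t}\,\ln^4(et/\eps)$ with a universal constant, for every sharpness when
$\eps\ge\eps_*$ and for exact expectiles at every $\eps$.
Theorem~\ref{thm:stable} gives a bound with no logarithms. It covers the same
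cases, the contractive case of \citet{zhulan}, and the network with finitely many
iterations that is used in practice. Theorem~\ref{thm:gen} turns both bounds into
high-probability guarantees.

We then establish the limits of such bounds. Theorem~\ref{thm:lower} shows that
the order $B\sqrt{K/t}$ is attained. Theorem~\ref{thm:fail} shows that a factor
$\sqrt q$ is unavoidable for every $\eps<\eps_*$ once the sharpness is large.
Corollary~\ref{cor:threshold} states the resulting threshold.

\noindent\textbf{Outline.} Section~\ref{sec:model} recalls the model.
Section~\ref{sec:theory} states and discusses the results, and
Section~\ref{sec:con} concludes. The Supplementary Material, which follows the
conclusion, contains all proofs.

\section{Formulation of ExpectileGCN}\label{sec:model}

\subsection{Notation}

We consider a finite simple undirected graph with node set $\V$. Node $i$ has
features $\mathbf x_i\in\R^q$, a label $y_i\in\{1,\dots,K\}$ with $K\ge2$, and a
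neighborhood $\mathcal N(i)$ that includes $i$. We put
$\tilde A_{ij}=\mathbf 1\{j\in\mathcal N(i)\}/|\mathcal N(i)|$. The Euclidean
norm is $\|\cdot\|$. The letters $C$ and $c$ denote positive universal constants
that may change from line to line.

\subsection{Expectile Aggregation}

For a level $\tau\in(0,1)$ and a sharpness $s\in(0,\infty]$, define the weight
and the score
\[
\alpha_\tau(x)=\tfrac12+\bigl(\tau-\tfrac12\bigr)\tanh(sx/2),\qquad
\psi_\tau(x)=x\,\alpha_\tau(x).
\]
For finite $s$, $\alpha_\tau$ is the sigmoid-smoothed coefficient of
\citet{zhulan}. For $s=\infty$ we read $\tanh(sx/2)$ as $\operatorname{sign}x$,
which gives the exact expectile. For messages $z\in\R^d$, set
\[
\Phi(r;z,\tau)=\frac1d\sum_{j=1}^d\psi_\tau(z_j-r),\qquad
\mathsf T(r;z,\tau)=\frac{\sum_j\alpha_\tau(z_j-r)z_j}{\sum_j\alpha_\tau(z_j-r)} .
\]
The fixed points of $\mathsf T$ are the roots of $\Phi$. Since $\psi_\tau$ is
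continuous and has the sign of its argument, a root exists and all roots lie in
$[\min_jz_j,\max_jz_j]$.

A \emph{root rule} $\rho$ assigns a root $\rho(z,\tau)$ to each level and each
multiset of messages. Taking the smallest root is an example. When the root is
unique there is nothing to choose. For finite $s$, the \emph{$T$-step rule}
starts from the mean of $z$ and applies $\mathsf T$ exactly $T$ times. Its output
lies in the same interval.

\subsection{ExpectileGCN}

The parameter $\theta$ consists of vectors $\mathbf w^{(1)}_h\in\R^q$ for
$h\le q_1$, vectors $\mathbf w^{(2)}_k\in\R^{q_1}$ for $k\le K$, and levels
$\tau^{(1)},\tau^{(2)}$. With $\phi=\mathrm{ReLU}$, the network computes
\begin{align*}
z^{(1)}_{j,h}&=\langle\mathbf w^{(1)}_h,\mathbf x_j\rangle,&
r^{(1)}_{i,h}&=\rho\bigl((z^{(1)}_{j,h})_{j\in\mathcal N(i)},\tau^{(1)}\bigr),\\
z^{(2)}_{j,k}&=\langle\mathbf w^{(2)}_k,\phi(\mathbf r^{(1)}_j)\rangle,&
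r^{(2)}_{i,k}&=\rho\bigl((z^{(2)}_{j,k})_{j\in\mathcal N(i)},\tau^{(2)}\bigr).
\end{align*}
The loss at node $i$ is the cross-entropy
$\ell_i(\theta)=g(\mathbf r^{(2)}_i,y_i)$, where
$g(\mathbf r,y)=-r_y+\ln\sum_ke^{r_k}$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Definitions and Assumptions}

We use the transductive setting of \citet{zhulan}. A set $\V_0\subseteq\V$ of
$n=m+u$ nodes is split uniformly at random into $m$ training nodes and $u$ test
nodes. The average losses on the two parts are $\Lh_m(\theta)$ and
$\Lh_u(\theta)$, and $t=\min\{m,u\}\ge1$. An \emph{instance} consists of the
graph, the features, the labels and $\V_0$. The instance, the sharpness, the rule
and the parameter set $\Theta$ are fixed before the split.

\begin{definition}
Let $p_0=mu/n^2$. Let $\sigma_i$ be independent variables equal to $1$ and $-1$
with probability $p_0$ each, and to $0$ otherwise. The transductive Rademacher
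complexity and the expected generalization gap are
\[
\mathfrak R=\Bigl(\frac1m+\frac1u\Bigr)\E\sup_{\theta\in\Theta}
\sum_{i\in\V_0}\sigma_i\ell_i(\theta),\qquad
\mathfrak G=\E\sup_{\theta\in\Theta}\bigl\{\Lh_u(\theta)-\Lh_m(\theta)\bigr\}.
\]
\end{definition}

Of the four assumptions in the generalization analysis of \citet{zhulan}, we keep
the first two. They are in force throughout.

\begin{assumption}\label{as:x}
$\|\mathbf x_i\|\le C_x$ for all $i\in\V$.
\end{assumption}

\begin{assumption}\label{as:w}
Every $\theta\in\Theta$ satisfies $\|\mathbf w^{(1)}_h\|\le C_w$,
$\|\mathbf w^{(2)}_k\|\le C_w$ and $\tau^{(1)},\tau^{(2)}\in[\eps,1-\eps]$, where
$0<\eps\le\frac12$.
\end{assumption}

We write
\[
b=C_xC_w,\qquad v=\sqrt{q_1}\,C_w,\qquad B=vb .
\]
Since $\|\mathbf w_k^{(2)}\|_1\le v$, the messages and outputs of layer $l$ lie in
$[-R_l,R_l]$, where $R_1=b$ and $R_2=B$. Let $\bar R=\max\{b,B\}$.

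\begin{definition}
The network is \emph{$\Lambda$-stable}, with $\Lambda\ge1$, if
\begin{equation}\label{eq:stable}
|\rho(z,\tau)-\rho(z',\tau')|\le
\Lambda\Bigl(\frac1d\sum_{j=1}^d|z_j-z'_j|+R_l|\tau-\tau'|\Bigr)
\end{equation}
whenever $(z,\tau)$ and $(z',\tau')$ occur as inputs of $\rho$ at the same node
and the same layer $l$, for any two coordinates and any two parameters in
$\Theta$.
\end{definition}

\begin{proposition}[Stability of the layers]\label{prop:stable}
With a root rule, the network is $\Lambda$-stable in each of the following cases.
\begin{itemize}
\item[(a)] Every map $\mathsf T$ occurring in layer $l$ is $(1-\kappa)$-Lipschitz
on $[-R_l,R_l]$, as under Assumption~4 of \citet{zhulan}. Then
$\Lambda=2/(\kappa\eps)$.
\item[(b)] $s=\infty$. Then $\Lambda=2/\eps$.
\item[(c)] $s<\infty$ and $\eps>\eps_*$. Then $\Lambda=2/(\eps-\eps_*)$.
\item[(d)] $s<\infty$ and $\eps=\eps_*$. Then $\Lambda=8(1+8s\bar R)^2/\eps$.
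\end{itemize}
With the $T$-step rule, it is stable for every $\eps$, with
$\Lambda=((2+s\bar R)/\eps)^T$.
\end{proposition}

In cases (b) and (c), the constant depends only on the range of levels. In cases
(b)--(d) the function $\Phi$ is strictly decreasing in $r$, so bisection finds the
unique root whether or not $\mathsf T$ contracts. The proof is in
Section~\ref{s:layer}.

\subsection{Generalization Analysis}

Our first result needs no stability hypothesis, and its constant is universal.

\begin{theorem}[Uniform dimension-free bound]\label{thm:uniform}
Let $\rho$ be a root rule. If $\eps\ge\eps_*$ or $s=\infty$, then
\begin{equation}\label{eq:uniform}
\max\{\mathfrak R,\mathfrak G\}\le CB\sqrt{\frac Kt}\,\ln^4\frac{et}{\eps}.
\end{equation}
For all other $\eps$ and $s$,
\begin{equation}\label{eq:floor}
\max\{\mathfrak R,\mathfrak G\}\le
CB\sqrt{\frac Kt}\,\ln^4\frac{et}{\eps}+\frac{C(1+v)}{s\eps}.
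\end{equation}
\end{theorem}

The bound \eqref{eq:uniform} does not involve the input dimension, the degrees,
the size of the graph or the sharpness. The width enters only through the logit
bound $B$, and the split enters only through its smaller part. For exact
expectiles, admitting extreme levels costs only a power of $\ln(1/\eps)$. The next
result removes the logarithms at the price of the stability constant.

\begin{theorem}[Bound without logarithms]\label{thm:stable}
If the network is $\Lambda$-stable, then
\begin{equation}\label{eq:nolog}
\max\{\mathfrak R,\mathfrak G\}\le
C\Lambda^2\min\{\sqrt K,e^B\}\;B\sqrt{\frac Kt}.
\end{equation}
\end{theorem}

By Proposition~\ref{prop:stable}(a), Theorem~\ref{thm:stable} applies whenever
Theorem~1 of \citet{zhulan} does. For fixed $\kappa$ and $\eps$ it improves the
order of \eqref{eq:old} by a factor of at least
$\sqrt{q_1(1+q/K)\,n/t}$. Its dependence on $1/\kappa$ is polynomial, so the
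earlier bound can still be smaller for a model with few parameters and a very
small margin. We have not optimized the universal constants.

\begin{theorem}[Generalization guarantee]\label{thm:gen}
Let $\mathcal E$ be the right side of \eqref{eq:uniform}, \eqref{eq:floor} or
\eqref{eq:nolog}, under the corresponding hypotheses. For $0<\delta<1$, with
probability at least $1-\delta$ over the split, every $\theta\in\Theta$ satisfies
\[
\Lh_u(\theta)\le\Lh_m(\theta)+\mathcal E+4B\sqrt{\frac{2\ln(1/\delta)}t}.
\]
\end{theorem}

Theorem~\ref{thm:gen} is the corresponding improvement of Theorem~2 of
\citet{zhulan}. Because it is uniform in $\theta$, it covers weights and levels
fitted to the training labels. Theorems~\ref{thm:uniform}--\ref{thm:gen} are
proved in Section~\ref{s:upper}.

\subsection{Lower Bounds and the Critical Expectile Level}

In this subsection $\Theta$ is the set of all parameters allowed by
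Assumption~\ref{as:w}, and $\rho$ is any root rule. The values of
$K,q_1,C_x,C_w,m,u$ are arbitrary, subject to $t\ge2$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $\eps$ and $s$ there is an instance, in a suitable dimension $q$, with
\[
\min\{\mathfrak R,\mathfrak G\}\ge cB\sqrt{\frac{\min\{K,t\}}t}.
\]
If $s=\infty$, then $K$ may be replaced by $K+\ln(1/\eps)$.
\end{theorem}

For $K\le t$, the bound \eqref{eq:uniform} is therefore optimal in all parameters
simultaneously, up to its logarithmic factor. Some logarithmic dependence on
$\eps$ is necessary. The bound \eqref{eq:nolog} is optimal up to a constant when
$\Lambda$ is bounded and either $K$ or $B$ is bounded. We next show that the
condition $\eps\ge\eps_*$ cannot be weakened.

\begin{theorem}[Dimension dependence below the critical level]\label{thm:fail}
For every $\eps<\eps_*$ there are $S_\eps,c_\eps>0$ and an integer $d_\eps$,
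depending only on $\eps$, with the following property. If
$S_\eps/b\le s<\infty$ and $q\ge3$, there is an instance in dimension $q$, with
all neighborhoods of size $d_\eps$, such that
\[
\min\{\mathfrak R,\mathfrak G\}\ge c_\eps\,\frac vs\sqrt{\frac{\min\{q,t\}}t}.
\]
\end{theorem}

Below the critical level, every root rule has a jump of order $1/s$. We place many
neighborhoods next to the jump and give them orthogonal feature directions. One
weight vector of bounded norm can then move each of them across the jump
independently, just as halfspaces without a margin shatter orthogonal points.
Theorems~\ref{thm:lower} and~\ref{thm:fail} are proved in Section~\ref{s:lower}.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Fix $K,q_1,C_x,C_w,\eps,s$ and a root rule. Let $\Gamma_t$ be the supremum of
$\mathfrak R$, or of $\mathfrak G$, over all instances of any dimension with
$\min\{m,u\}=t$.
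\begin{itemize}
\item[(i)] If $\eps\ge\eps_*$ or $s=\infty$, then $\Gamma_t\asymp t^{-1/2}$ as
$t\to\infty$.
\item[(ii)] If $\eps<\eps_*$ and $S_\eps/b\le s<\infty$, then
\[
c_\eps\frac vs\le\liminf_{t\to\infty}\Gamma_t
\le\limsup_{t\to\infty}\Gamma_t\le\frac{C(1+v)}{s\eps}.
\]
\end{itemize}
\end{corollary}

Part (i) combines Proposition~\ref{prop:stable} with Theorems~\ref{thm:stable}
and~\ref{thm:lower}. Part (ii) combines Theorem~\ref{thm:fail} with
\eqref{eq:floor}. When $v\ge1$, the persistent gap in (ii) has exact order $v/s$,
with constants depending on $\eps$. It is caused by solving the smoothed equation
exactly: it is absent for the exact expectile, and it is absent for every fixed
number of iterations.

\section{Conclusion}\label{sec:con}

We have determined, up to logarithmic factors, the worst-case generalization gap
of ExpectileGCN for levels in $[\eps_*,1-\eps_*]$ and for exact expectiles. In
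these cases neither contraction nor bounded degree is needed, and the parameter
count does not appear. For the smoothed implicit network, no larger symmetric
interval of levels admits dimension-free uniform convergence at every sharpness.

Two questions remain open. The first is the correct logarithmic factor in
\eqref{eq:uniform}. The second is the true growth of the gap with the number of
iterations when $\eps<\eps_*$, for which our bound is exponential in $T$.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

For a bounded class $\F$ of real functions on $\V$ and independent uniform signs
$\xi_l$, let
\[
\Rad_k(\F)=\max_{i_1,\dots,i_k\in\V}\E\sup_{f\in\F}\sum_{l=1}^k\xi_lf(i_l).
\]
This quantity is subadditive in $k$, and it is nondecreasing by Jensen's
inequality. We write $\mathcal L=\{i\mapsto\ell_i(\theta):\theta\in\Theta\}$. The
loss $g(\cdot,y)$ is $2$-Lipschitz in the sup norm, so
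$|\ell_i(\theta)-\ln K|\le2B$.

Points $i_1,\dots,i_k$ are $\gamma$-shattered if there are numbers $a_l$ such
that, for every sign vector $\xi$, some $f\in\F$ has $\xi_l(f(i_l)-a_l)\ge\gamma$
for all $l$. The largest such $k$ is $\fat_\gamma(\F)$. Summing over $l$ and
averaging over $\xi$ shows that
\begin{equation}\label{eq:fat}
\gamma k\le\Rad_k(\F)\qquad\text{for }k=\fat_\gamma(\F).
\end{equation}
We use the following published results.
\begin{itemize}
\item[(F1)] If centered Gaussian processes satisfy
$\E(X_a-X_{a'})^2\le\E(Y_a-Y_{a'})^2$ for all $a,a'$, then
$\E\sup X\le\E\sup Y$ (Sudakov--Fernique; see \citealp[Theorem~7.2.11]{vershynin}).
\item[(F2)] If $\F\subseteq[-R,R]^N$, $0<\gamma\le R$ and
$\fat_{\gamma/4}(\F)\le D$ with $D\ge1$, then $\F$ is covered by at most
$\exp(CD\ln^2(eNR/\gamma))$ sup-norm balls of radius $\gamma$
(\citealp{alon}; see \citealp[Theorem~12.8]{anthony}).
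\item[(F3)] If $\F\subseteq[-M,M]^t$ has sup-norm covering numbers $N(x)$ and
$0<a\le M$, then
$\E\sup_f\sum_l\xi_lf_l\le C\bigl(at+\sqrt t\int_a^M\sqrt{\ln N(x)}\,dx\bigr)$
(Dudley's bound, in the form of \citealp{srebro}).
\item[(F4)] A convex function of the sum of $t$ vectors drawn uniformly from a
finite population has no larger expectation without replacement than with
replacement (\citealp[Theorem~4]{hoeffding}; \citealp{gross}).
\item[(F5)] If a function $Z$ of $t$ independent variables changes by at most $a$
when one of them changes, then
$\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2ta^2/8}$ for $\lambda>0$ \citep{mcdiarmid}.
\item[(F6)] A hypergeometric variable is distributed as a sum of independent
Bernoulli variables \citep{vatutin}.
\end{itemize}

\section{Properties of the Aggregation Layer}\label{s:layer}

All levels below lie in $[\eps,1-\eps]$. For finite $s$,
\[
\psi_\tau'(x)=\tfrac12+\bigl(\tau-\tfrac12\bigr)J(sx/2),\qquad
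J(y)=\tanh y+y\operatorname{sech}^2y .
\]
The function $J$ is odd, $0\le J(y)\le2y$ for $y\ge0$, and
$J'(y)=2\operatorname{sech}^2y\,(1-y\tanh y)$. Thus on $[0,\infty)$ it has a
unique maximum, at $\beta\in(1,2)$, with $J''(\beta)<0$ and
$J(\beta)=\beta^{-1}+\beta(1-\beta^{-2})=\beta$. Also $J(y)\to1<\beta$ as
$y\to\infty$. It follows that
\begin{equation}\label{eq:slope}
\min_{x,\tau}\psi'_\tau(x)=\tfrac12-\bigl(\tfrac12-\eps\bigr)\beta
=\beta(\eps-\eps_*),\qquad
1-\frac{|J(y)|}\beta\ge c\min\{1,(|y|-\beta)^2\}.
\end{equation}
For $s=\infty$, the slopes of $\psi_\tau$ are $\tau$ and $1-\tau$. For every $s$,
$\psi_\tau$ is $2$-Lipschitz, $\eps\le\alpha_\tau\le1$, and
$|\psi_\tau(x)-\psi_{\tau'}(x)|\le|x|\,|\tau-\tau'|$.

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Write $R=R_l$, and let $D$ be the bracket on the right side of \eqref{eq:stable}.
For a root rule, put $r=\rho(z,\tau)$, $r'=\rho(z',\tau')$ and
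$\Phi=\Phi(\cdot;z,\tau)$. Then
\[
|\Phi(r')|=|\Phi(r';z,\tau)-\Phi(r';z',\tau')|\le2D .
\]
It suffices to show $|\Phi(r')|\ge(2/\Lambda)|r'-r|$.

In case (a), $\mathsf T(r)=r$ gives $|\mathsf T(r')-r'|\ge\kappa|r'-r|$. Moreover
$\Phi(r')$ equals $\mathsf T(r')-r'$ times the average of the weights
$\alpha_\tau(z_j-r')$, which is at least $\eps$. In cases (b) and (c), the slopes
of $\psi_\tau$ are at least $\eps$ and $\eps-\eps_*$, respectively.

In case (d), $\psi_\tau$ is increasing. Since $\psi_{1-\tau}(-x)=-\psi_\tau(x)$,
we may assume $\tau\ge\frac12$. Then $\psi'_\tau(x)\ge\frac14$ for
$x\ge-1/(2s)$. Let $\pi$ be the fraction of indices with $z_j-r\ge-1/(4s)$. From
$0=\Phi(r)\le2R\pi-(1-\pi)\eps/(4s)$ we get $\pi\ge\eps/(1+8sR)$. We have
$\Phi'\le-\pi/4$ within distance $1/(4s)$ of $r$, and $\Phi'\le0$ everywhere.
As $|r'-r|\le2R$,
\[
|\Phi(r')|\ge\frac\pi4\min\Bigl\{|r'-r|,\frac1{4s}\Bigr\}
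\ge\frac{\eps\,|r'-r|}{4(1+8sR)^2}.
\]

For the $T$-step rule, let $r_k,r'_k$ be the iterates and $\alpha_j,\alpha'_j$
their weights. Since $\sum_j\alpha'_j(z'_j-r'_{k+1})=0$,
\[
r_{k+1}-r'_{k+1}=
\frac{\sum_j\alpha_j(z_j-z_j')+\sum_j(\alpha_j-\alpha_j')(z_j'-r'_{k+1})}
{\sum_j\alpha_j}.
\]
Here $|\alpha_j-\alpha'_j|\le|\tau-\tau'|+\frac s4(|z_j-z_j'|+|r_k-r_k'|)$, so
$\eps|r_{k+1}-r'_{k+1}|\le(2+sR/2)D+(sR/2)|r_k-r_k'|$. Induction from
$|r_0-r_0'|\le D$ finishes the proof.
\end{proof}

The next lemma holds uniformly in $s$, including at the critical level.

\begin{lemma}\label{lem:robust}
Suppose $\eps\ge\eps_*$ or $s=\infty$, and let $\gamma,\eta>0$. Let
$z,z'\in[-R,R]^d$ satisfy $|z_j-z_j'|\le\gamma$ for all but at most $\eta d$
indices, and let $|\tau-\tau'|\le\eta$. For a universal $C_0\ge1$, the
corresponding roots satisfy
\[
|r-r'|\le\gamma+R\,(C_0\eta/\eps)^{1/3}.
\]
\end{lemma}

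\begin{proof}
We first show that
\begin{equation}\label{eq:cubic}
\psi_\tau(x+a)-\psi_\tau(x)\ge c\,\eps\,a^3/R^2
\qquad\text{for }-2R\le x\le x+a\le2R .
\end{equation}
Note that $a\le4R$. For $s=\infty$ the increment is at least $\eps a$, which
suffices. For finite $s$ we have $|\tau-\frac12|\le1/(2\beta)$, so
\eqref{eq:slope} gives $\psi_\tau'(y)\ge c\min\{1,(s|y|/2-\beta)^2\}$. If
$sR\le1$, then $s|y|/2\le1<\beta$ on $[-2R,2R]$, and the increment is at least
$ca$. Suppose $sR>1$. At least half of $[x,x+a]$ lies at distance at least $a/8$
from both points $\pm2\beta/s$. On that part, $|s|y|/2-\beta|\ge a/(16R)$, so
$\psi'_\tau(y)\ge ca^2/R^2$. This proves \eqref{eq:cubic}.

By symmetry we may assume $a=r'-r-\gamma>0$. We have $z'_j-r'\le z_j-r-a$ for the
nonexceptional indices, and the same inequality with an added $2R$ for the others.
Also $z_j-r-a=z_j+\gamma-r'\ge-2R$. Since $\psi_\tau$ is increasing and
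$2$-Lipschitz,
\[
0=\Phi(r';z',\tau')\le\Phi(r';z',\tau)+2R\eta
\le\frac1d\sum_j\psi_\tau(z_j-r-a)+6R\eta
\le-\frac{c\eps a^3}{R^2}+6R\eta .
\]
The last step uses \eqref{eq:cubic} and $\Phi(r;z,\tau)=0$. Solving for $a$ proves
the lemma.
\end{proof}

\section{Proofs of the Upper Bounds}\label{s:upper}

\subsection{Reduction to Rademacher Sums}

The use of (F4) in the following standard reduction follows \citet{tolstikhin}.

\begin{lemma}\label{lem:transfer}
Let $Q=\Rad_t(\mathcal L)/t$. Then $\mathfrak R\le6Q$ and $\mathfrak G\le4Q$. With
probability at least $1-\delta$,
$\sup_\theta(\Lh_u-\Lh_m)\le4Q+4B\sqrt{2\ln(1/\delta)/t}$.
\end{lemma}

\begin{proof}
Condition on $S=\{i:\sigma_i\ne0\}$. The expected supremum in $\mathfrak R$ is
then at most $\Rad_{|S|}(\mathcal L)\le(1+|S|/t)\Rad_t(\mathcal L)$. Since
$\E|S|=2mu/n\le2t$ and $1/m+1/u\le2/t$, we get $\mathfrak R\le6Q$.

Let $L_0$ be the average loss on $\V_0$. Then
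$\Lh_u-\Lh_m=\frac nu(L_0-\Lh_m)=\frac nm(\Lh_u-L_0)$. Put
$Z=\sup_\theta(L_0-\Lh_m)$ if $m\le u$, and $Z=\sup_\theta(\Lh_u-L_0)$ otherwise.
The supremum of the gap is $Z$ times a constant in $[1,2]$. Both $Z$ and
$e^{\lambda Z}$, for $\lambda>0$, are convex functions of the sum of the indicator
vectors of the $t$ nodes in the smaller part. By (F4), their expectations are at
most those under independent sampling. In that case symmetrization gives
$\E Z\le2Q$, and (F5) with $a=4B/t$ gives
$\E e^{\lambda Z}\le\exp(2\lambda Q+2\lambda^2B^2/t)$. By Chernoff's bound,
$Z\le2Q+2B\sqrt{2\ln(1/\delta)/t}$ with probability at least $1-\delta$.
\end{proof}

It remains to bound $Q$ by the right sides of \eqref{eq:uniform},
\eqref{eq:floor} and \eqref{eq:nolog}. Theorems~\ref{thm:uniform}, \ref{thm:stable}
and~\ref{thm:gen} then follow after enlarging $C$.

\subsection{Proof of Theorem~\ref{thm:uniform}}

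We begin with a cover whose size does not depend on $|\V|$. It comes from the
classical random extraction argument; see, for example, \citet{mendelson}.

\begin{lemma}\label{lem:cover}
Let $\F\subseteq[-R,R]^{\V}$, $0<\gamma\le R$, $0<\eta<1$ and
$\fat_{\gamma/8}(\F)\le D$ with $D\ge1$. For every probability measure $\nu$ on
$\V$ there is $\F'\subseteq\F$ with $\ln|\F'|\le CD\ln^2(eDR/(\gamma\eta))$ such
that every $f\in\F$ has some $f'\in\F'$ with $\nu\{|f-f'|>\gamma\}\le\eta$.
\end{lemma}

\begin{proof}
Let $\F'$ be a maximal subset whose distinct members satisfy
$\nu\{|f-f'|>\gamma\}>\eta$. It is finite, being a separated subset of a bounded
set in $\R^{\V}$, and it is a cover by maximality. Put $x=\ln|\F'|$. We may assume
$x\ge D$.

Draw $N=\lceil2x/\eta\rceil\le3x/\eta$ points independently from $\nu$. A given
pair in $\F'$ differs by at most $\gamma$ at all of them with probability at most
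$e^{-\eta N}\le|\F'|^{-2}$. Hence some sample separates every pair by more than
$\gamma$. Applying (F2) to that sample with radius $\gamma/2$ gives
$x\le CD\ln^2(6exR/(\gamma\eta))$. With $y=x/D\ge1$ and
$A=eDR/(\gamma\eta)\ge e$, this implies $y\le C(\ln^2y+\ln^2A)$, and so
$y\le C\ln^2A$.
\end{proof}

Let $\mathcal A(\F)$ be the class of functions
$i\mapsto\rho((f(j))_{j\in\mathcal N(i)},\tau)$ with $f\in\F$ and
$\tau\in[\eps,1-\eps]$.

\begin{lemma}\label{lem:layer}
Suppose $\eps\ge\eps_*$ or $s=\infty$. Let $k,M\ge1$ be integers and let $L\ge1$.
Let $\F\subseteq[-R,R]^{\V}$ satisfy $\fat_\gamma(\F)\le(LR/\gamma)^2$ for
$\gamma\ge R/(8\sqrt k)$. Let $g_i:\R^M\to\R$ be $2$-Lipschitz in the sup norm,
and let $\mathcal B$ consist of the functions $i\mapsto g_i(f_1(i),\dots,f_M(i))$
with $f_1,\dots,f_M\in\mathcal A(\F)$. Then
\[
\Rad_k(\mathcal B)\le CLR\sqrt{Mk}\,\ln^2(eLk/\eps).
\]
\end{lemma}

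\begin{proof}
Fix $i_1,\dots,i_k$. Put $\nu(j)=k^{-1}\sum_l\tilde A_{i_lj}$,
$\eta=\eps/(C_0k^{3/2})$ and $\lambda=\ln(eLk/\eps)$. For
$R/\sqrt k\le\gamma\le R$, apply Lemma~\ref{lem:cover} with exceptional measure
$\eta/k$ and $D=64(LR/\gamma)^2\le64L^2k$. This gives $\F'$ with
$\ln|\F'|\le C(LR/\gamma)^2\lambda^2$.

A set of $\nu$-measure at most $\eta/k$ occupies at most a fraction $\eta$ of each
$\mathcal N(i_l)$. Choose an $\eta$-net of $[\eps,1-\eps]$ with at most $2/\eta$
points. By Lemma~\ref{lem:robust}, replacing $f$ and $\tau$ by their
approximations changes the aggregate at each $i_l$ by at most
$\gamma+R/\sqrt k\le2\gamma$. Taking $M$-fold products, the sup-norm covering
numbers of $\mathcal B$ on $i_1,\dots,i_k$ satisfy
\[
\ln N(4\gamma)\le M\bigl(\ln|\F'|+\ln(2/\eta)\bigr)\le CM(LR/\gamma)^2\lambda^2 .
\]
Subtracting $g_i(0)$ leaves the expected Rademacher supremum unchanged and puts
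all values in $[-4R,4R]$. Then (F3) with $a=4R/\sqrt k$ gives the bound
$CR\sqrt k+CLR\sqrt{Mk}\,\lambda\ln k$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Suppose first that $\eps\ge\eps_*$ or $s=\infty$. The class
$\F_0=\{j\mapsto\langle\mathbf w,\mathbf x_j\rangle:\|\mathbf w\|\le C_w\}$ has
$\Rad_k(\F_0)\le b\sqrt k$. By \eqref{eq:fat},
$\fat_\gamma(\F_0)\le(b/\gamma)^2$. Let $\F_1=\phi\circ\mathcal A(\F_0)$.
Lemma~\ref{lem:layer} with $M=L=1$ gives
$\Rad_k(\F_1)\le Cb\sqrt k\ln^2(ek/\eps)$ for all $k\ge1$.

The class $\F_1$ contains the zero function. Hence every second-layer message
function $j\mapsto z^{(2)}_{j,\cdot}$ belongs, coordinatewise, to
$\F_2=v\operatorname{conv}(\F_1\cup-\F_1)\subseteq[-B,B]^{\V}$, and
\[
\Rad_k(\F_2)\le2v\Rad_k(\F_1)\le CB\sqrt k\ln^2(ek/\eps).
\]
Let $\gamma\ge B/(8\sqrt t)$ and suppose $k=\fat_\gamma(\F_2)\ge1$. By
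\eqref{eq:fat},
\begin{equation}\label{eq:boot}
\sqrt k\le C(B/\gamma)\ln^2(ek/\eps).
\end{equation}
Since $\ln^2x\le64x^{1/4}$ for $x\ge1$, this gives $k\le Ct^2/\eps$. Substituting
into the logarithm in \eqref{eq:boot} yields $k\le(LB/\gamma)^2$ with
$L=C\ln^2(et/\eps)$. Now apply Lemma~\ref{lem:layer} to $\F_2$ with sample size
$t$, $M=K$ and $g_i=g(\cdot,y_i)$. The resulting class contains $\mathcal L$, and
$\ln(eLt/\eps)\le C\ln(et/\eps)$. Therefore
$Q\le CB\sqrt{K/t}\,\ln^4(et/\eps)$.

For general $\eps$ and finite $s$, we compare with the exact expectile network at
the same $\theta$. Since $1-\tanh y\le2e^{-2y}$ for $y\ge0$, the two scores differ
by at most $\sup_x|x|e^{-s|x|}\le1/s$. The exact score has slope at least $\eps$,
so every smoothed root is within $1/(s\eps)$ of the exact expectile of the same
messages. The exact expectile is monotone in each message and commutes with
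translations, so it is $1$-Lipschitz in the sup norm. Thus the logits of the two
networks differ by at most $(1+v)/(s\eps)$. Their losses, and hence their values
of $Q$, differ by at most twice this amount. This proves \eqref{eq:floor}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

In this proof, the variables $\omega$ with distinct subscripts are independent
standard Gaussians. By Jensen's inequality, \eqref{eq:stable} at node $i$ implies
\begin{equation}\label{eq:square}
|\rho(z,\tau)-\rho(z',\tau')|^2\le
2\Lambda^2\Bigl(\sum_j\tilde A_{ij}(z_j-z'_j)^2+R_l^2(\tau-\tau')^2\Bigr).
\end{equation}

\emph{First layer.} Let $U$ be the set of pairs $(\mathbf w^{(1)}_h,\tau^{(1)})$
occurring in $\Theta$. For $(\mathbf w,\tau)\in U$, let $r_j(\mathbf w,\tau)$ be
the first-layer aggregate at $j$. Given a probability vector $\nu$ on $\V$, put
$\nu'(j)=\sum_i\nu(i)\tilde A_{ij}$ and
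\[
X_{\mathbf w,\tau}=\sum_j\sqrt{\nu(j)}\,\omega_j\,\phi(r_j(\mathbf w,\tau)),\qquad
Y_{\mathbf w,\tau}=\sqrt2\Lambda\Bigl(\sum_j\sqrt{\nu'(j)}\,\omega_j
\langle\mathbf w,\mathbf x_j\rangle+b\,\omega_0\tau\Bigr).
\]
By \eqref{eq:square} and (F1), $\E\sup_UX\le\E\sup_UY\le2\sqrt2\Lambda b$. The last
step uses $\E\|\sum_j\sqrt{\nu'(j)}\,\omega_j\mathbf x_j\|\le C_x$. For a fixed
$a_0\in U$ we have $\sup|X|\le|X_{a_0}|+\sup X+\sup(-X)$ and
$\E|X_{a_0}|\le b$. Hence
\begin{equation}\label{eq:first}
\E\sup_U|X|\le7\Lambda b\qquad\text{for every }\nu .
\end{equation}

\emph{The loss.} Fix $i_1,\dots,i_t$. On $[-B,B]^K$, every softmax probability is
at most $\chi^2=\min\{1,e^{2B}/K\}$. The gradient of $\ln\sum_ke^{r_k}$ therefore
has Euclidean norm at most $\chi$, and
\[
|g(\mathbf r,y_{i_l})-g(\mathbf r',y_{i_l})|^2\le\sum_kc_{lk}^2(r_k-r_k')^2,
\qquad c_{lk}^2=2\bigl(\mathbf 1\{k=y_{i_l}\}+\chi^2\bigr).
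\]
Put $c_k^2=\sum_lc_{lk}^2$ and $M^2=\sum_kc_k^2=2t(1+K\chi^2)$, so that
$M\le2\sqrt t\min\{\sqrt K,e^B\}$. Each
$\nu_k(j)=c_k^{-2}\sum_lc_{lk}^2\tilde A_{i_lj}$ is a probability vector.

\emph{Second layer.} By \eqref{eq:square}, the increments of
$\sum_l\omega_l\ell_{i_l}(\theta)$ are dominated in mean square by those of
\[
\sqrt2\Lambda\Bigl(\sum_kc_k\sum_j\sqrt{\nu_k(j)}\,\omega_{kj}\,
z^{(2)}_{j,k}(\theta)+MB\,\omega_0\tau^{(2)}\Bigr).
\]
Since $\|\mathbf w^{(2)}_k\|_1\le v$, the bound \eqref{eq:first} shows that each
inner sum has expected supremum at most $7\Lambda B$. Using (F1) and
$\sum_kc_k\le\sqrt KM$, we obtain
\[
\E\sup_\theta\sum_l\omega_l\ell_{i_l}(\theta)
\le\sqrt2\Lambda\bigl(7\Lambda B\sqrt KM+MB\bigr)
\le C\Lambda^2\min\{\sqrt K,e^B\}B\sqrt{Kt}.
\]
Writing $\omega_l=\xi_l|\omega_l|$ and applying Jensen's inequality, the expected
Rademacher supremum is at most $\sqrt{\pi/2}$ times the Gaussian one. This is the
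required bound on $Q$. \qed

\section{Proofs of the Lower Bounds}\label{s:lower}

\begin{lemma}\label{lem:blocks}
Let $2\le G\le t$, and split $\V_0$ into $G$ blocks whose sizes differ by at most
one. Suppose there are $\ell_0$ and $\Delta>0$ such that, for every
$\zeta\in\{0,1\}^G$, some $\theta\in\Theta$ has loss $\ell_0+\Delta\zeta_k$
throughout block $k$, for all $k$. Then
$\min\{\mathfrak R,\mathfrak G\}\ge\frac{\Delta}{27}\sqrt{G/t}$.
\end{lemma}

\begin{proof}
Let block $k$ contain $n_k$ nodes, of which $M_k$ are training nodes. For
$\mathfrak R$, let $X_k$ be the sum of the $\sigma_i$ over block $k$. For
$\mathfrak G$, let $X_k=mn_k/n-M_k$. In both cases $X_k$ is centered and the
constant $\ell_0$ contributes zero in expectation. Choosing
$\zeta_k=\mathbf 1\{X_k>0\}$ gives the lower bound
\[
\Bigl(\frac1m+\frac1u\Bigr)\Delta\sum_k\E(X_k)_+\ge\frac\Delta{2t}\sum_k\E|X_k|.
\]
The variance $V$ of $X_k$ is $2p_0n_k$ in the first case, and at least
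$p_0n_k(1-n_k/n)$ in the second. We have $p_0\ge t/(2n)$ and
$n/(2G)\le n_k\le2n/3$, so $V\ge t/(12G)\ge1/12$. Each $X_k$ is distributed as a
sum of independent centered variables bounded by one, by (F6) in the second case.
Hence $\E X_k^4\le3V^2+V\le15V^2$. H\"older's inequality gives
$\E|X_k|\ge V^{3/2}(\E X_k^4)^{-1/2}\ge\sqrt{t/(180G)}$, and $2\sqrt{180}<27$.
\end{proof}

\paragraph{Clique instances.}
Take $n$ disjoint cliques, and let $\V_0$ contain one node from each. Give every
node the label $1$. Give all hidden units the same weight $\mathbf w$. Set
$\mathbf w^{(2)}_1=-C_wq_1^{-1/2}(1,\dots,1)$, and set the other second-layer
weights to zero. All nodes of a clique receive the same messages, so they have the
same first-layer aggregate $r$. The second layer then aggregates constant
messages and returns that constant. If $r\ge0$, the loss on the clique is
$\ln(1+(K-1)e^{vr})$, whose derivative in $r$ is at least $v/2$. Consequently, if
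$r$ can be set independently on each of $G$ blocks to either of two nonnegative
values that differ by $a$, then Lemma~\ref{lem:blocks} applies with
$\Delta\ge va/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Many classes.} Let $K\ge4$ and $G=\min\{\lfloor K/2\rfloor,t\}$. Take
isolated nodes with the scalar feature $C_x$, and give block $k$ the label $2k-1$.
With all first-layer weights equal to $C_w$, every hidden unit equals $b$. Each
logit can then be set separately to $-B$, $0$ or $B$. Set logits $2k-1$ and $2k$
to $(B,-B)$ if $\zeta_k=0$ and to $(-B,B)$ if $\zeta_k=1$, and set the remaining
logits to zero. The term $\ln\sum_ke^{r_k}$ does not depend on $\zeta$, so
Lemma~\ref{lem:blocks} applies with $\Delta=2B$.

\emph{Subset encoding.} Let $2\le G\le t$, and let $\mathbf e_S$ be orthonormal
vectors indexed by $S\subseteq\{1,\dots,G\}$. Use cliques of size $d=2^{G-1}$. The
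nodes of each clique in block $k$ have the features $C_x\mathbf e_S$ with
$k\in S$. Given $\zeta$, take $\mathbf w=C_w\mathbf e_{\{k:\zeta_k=1\}}$. The
messages in block $k$ are then $(b\zeta_k,0,\dots,0)$.

For $G=2$ and $\tau^{(1)}=\frac12$, the aggregate is $b\zeta_k/2$ for every $s$.
This gives $\Delta\ge B/4$ and covers $K\in\{2,3\}$. For $s=\infty$, take
$G=\min\{1+\lfloor\log_2(1/\eps)\rfloor,t\}$ and $\tau^{(1)}=1-\eps$. Then
$d\le1/\eps$, and the aggregate is $\zeta_k$ times
\[
\frac{(1-\eps)b}{1-\eps+\eps(d-1)}\ge\frac b2 .
\]
Again $\Delta\ge B/4$. The better of the available instances proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\emph{Step 1: the curve of roots folds back.} Let $\psi$ be the score at level
$1-\eps$ and sharpness $1$. On $[0,\infty)$ its slope lies in $[\frac12,2]$, so it
has an inverse $\psi^{-1}:[0,\infty)\to[0,\infty)$ with slope at least $\frac12$.
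Put $P(r)=-\psi(-r)\ge0$ for $r\ge0$. We have
$P'(2\beta)=\psi'(-2\beta)=\beta(\eps-\eps_*)<0$. Hence there are $0<r_1<r_2$ with
$P(r_1)>P(r_2)$.

Consider the $d$ messages $(z,0,\dots,0)$ with $z\ge0$. Every root $r$ lies in
$[0,z]$ and satisfies $\psi(z-r)=(d-1)P(r)$, that is,
\[
z=Z(r):=r+\psi^{-1}\bigl((d-1)P(r)\bigr).
\]
Since $Z(r_1)-Z(r_2)\ge r_1-r_2+\frac12(d-1)(P(r_1)-P(r_2))$, we can fix
$d=d_\eps$ with $Z(r_1)>Z(r_2)$. Choose $z_0$ strictly between these two values.
By continuity there is $a\in(0,r_1)$ such that
\[
Z>z_0\ \text{ on }I_1=[r_1-a,r_1+a],\qquad
Z<z_0\ \text{ on }I_2=[r_2-a,r_2+a].
\]
Put $z_1=1+\max_{[0,r_2]}Z>z_0$. All of these quantities depend only on $\eps$.

\emph{Step 2: every root rule jumps.} For the given $s$ and $\rho$, define
\[
\varrho(z)=s\,\rho\bigl((z/s,0,\dots,0),1-\eps\bigr).
\]
The score at sharpness $s$ is $x\mapsto\psi(sx)/s$, so $Z(\varrho(z))=z$. In
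particular $\varrho(0)=0$ and $\varrho(z_1)>r_2$.

If $\varrho(z_0)\le r_2$, then on $[z_0,z_1]$ the function $\varrho$ avoids $I_2$,
starts below it and ends above it. If $\varrho(z_0)>r_2$, then on $[0,z_0]$ it
avoids $I_1$, starts below it and ends above it. Let $G=\min\{q-1,t\}\ge2$, and
divide the relevant interval into $\lceil\sqrt G\rceil$ equal parts. Two
consecutive division points $z_-,z_+\in[0,z_1]$ satisfy
\[
0<z_+-z_-\le z_1/\sqrt G,\qquad\varrho(z_+)-\varrho(z_-)\ge2a .
\]

\emph{Step 3: the instance.} Let $\mathbf e_0,\dots,\mathbf e_G$ be orthonormal in
$\R^q$, and use cliques of size $d_\eps$. In each clique of block $k$, one node
has the feature vector $\mathbf x_{(k)}$ below and the others have feature zero.
Given $\zeta$, take $\tau^{(1)}=1-\eps$ and
\[
\mathbf x_{(k)}=\frac{C_x}{\sqrt2}\Bigl(\frac{z_-}{z_1}\mathbf e_0+\mathbf e_k\Bigr),
\qquad
\mathbf w=\frac{\sqrt2\,z_1}{sC_x}\Bigl(\mathbf e_0+
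\frac{z_+-z_-}{z_1}\sum_{k=1}^G\zeta_k\mathbf e_k\Bigr).
\]
Then $\|\mathbf x_{(k)}\|\le C_x$. Also $\|\mathbf w\|\le2z_1/(sC_x)\le C_w$ when
$sb\ge S_\eps:=2z_1$. The message $\langle\mathbf w,\mathbf x_{(k)}\rangle$ equals
$z_-/s$ if $\zeta_k=0$ and $z_+/s$ if $\zeta_k=1$. The aggregate in block $k$ is
accordingly $\varrho(z_-)/s$ or $\varrho(z_+)/s$. Lemma~\ref{lem:blocks} applies
with $\Delta\ge va/s$. Since $G\ge\frac23\min\{q,t\}$, the theorem holds with
$c_\eps=a/34$.
\end{proof}

\end{document}
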